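\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\D}{\mathcal D}
\newcommand{\F}{\mathcal F}
\newcommand{\LL}{\mathcal L}
\newcommand{\C}{\mathcal C}

\title{Constant terms and regular fractions:\\ a short proof for mixed-level designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a non-empty fraction, without replicates, of a mixed-level factorial design whose levels are coded by roots of unity. Pistone and Rogantin (2008) showed that three properties are equivalent: the fraction is regular; its indicator function is a mean of terms multiplied by roots of unity; any two terms are orthogonal or totally confounded. A self-contained proof is given, with three implications of a few lines each. It needs no cosets, duality or counting.
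\end{abstract}

\section{Introduction}

Regular fractions are constructed from defining equations, and they are valued because they have no partial confounding. The indicator polynomial, studied for two-level designs by \citet{FPR}, connects these two descriptions. With the complex coding of \citet{Bailey}, the connection was extended to arbitrary numbers of levels by \citet[Proposition 5]{PR}, who credit \citet{Ye} with obtaining part of it independently.

The original proof consists of four implications. It expands a sum of squares twice, checks by a double summation that a polynomial is idempotent, and argues by contradiction that a set of exponents is a group. The result is restated by \citet[Theorem 2.1]{FP} for two levels and by \citet[Proposition 2.8]{RR} for a prime number of levels. Both refer to earlier work for the proof of these equivalences.

Harmonic analysis offers other routes. By Parseval's identity, a fraction without partial confounding gives equality in the Donoho--Stark uncertainty principle, and the equality cases on finite abelian groups are classified by \citet{MOP}. For two levels one can also start from \citet[Proposition 1.2]{GS}, a stronger result whose proof uses the order of an annihilator, a description of cosets by parallelograms, and Plancherel's identity. Both routes lead to a coset, which must then be converted into defining equations.

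In the present paper the equations are obtained directly. If there is no partial confounding, the indicator polynomial contains only terms that are constant on the fraction. It therefore cannot distinguish a point of the fraction from any other point where those terms take the same values. This substitution replaces the counting and duality arguments. It also closes a cycle of three implications, in which the group structure of the exponents never has to be recovered from the polynomial.

The simplification lies in this arrangement, and the ingredients are known. The terms confounded with a constant, and the extremality of roots of unity, are used in Propositions 5 and 6 of \citet{PR}. The shift in our first implication is the textbook evaluation of a character sum. The substitution is an elementary form of the fact that a function is invariant under the annihilator of its spectrum, which is familiar from the theory of idempotent measures, see \citet[Chapter 3]{Rudin}. No result of these works is assumed.

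Sections \ref{sec:resp} and \ref{sec:frac} set the notation and prove the one preliminary fact. The main result, Proposition \ref{pr:main}, is proved in Section \ref{sec:reg}. Section \ref{sec:ex} gives two examples, and the Appendix records two elementary facts about complex numbers.

\section{Coding and responses on the design}\label{sec:resp}

There are $m$ factors, with arbitrary numbers of levels $n_1,\dots,n_m$. Let $n$ be their least common multiple, and let $\Omega_s$ be the group of the $s$-th roots of unity. We write:
\begin{itemize}
\item $\D=\Omega_{n_1}\times\dots\times\Omega_{n_m}$ for the full factorial design. A \emph{response} is a complex function on $\D$.
\item $L=\mathbb Z_{n_1}\times\dots\times\mathbb Z_{n_m}$ for the additive group of the exponents.
\item $X^\alpha(\zeta)=\zeta_1^{\alpha_1}\cdots\zeta_m^{\alpha_m}$ for the \emph{term} with exponent $\alpha\in L$. Terms take values in $\Omega_n$ and satisfy $X^\alpha X^\beta=X^{\alpha+\beta}$ and $\overline{X^\alpha}=X^{-\alpha}$.
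\item $E_S(f)$ for the mean of a response $f$ over a non-empty set $S\subseteq\D$.
\end{itemize}
A response $f$ is \emph{centered} on $S$ if $E_S(f)=0$. Two terms are \emph{orthogonal} on $S$ if $X^\alpha\overline{X^\beta}$ is centered on $S$. They are \emph{totally confounded} on $S$ if, on $S$, one is a constant multiple of the other.

\section{Fractions}\label{sec:frac}

A \emph{fraction} is a non-empty subset $\F$ of $\D$. Its \emph{indicator function} $F$ is $1$ on $\F$ and $0$ elsewhere.

\begin{proposition}\label{pr:basis}
The indicator function has a unique expansion $F=\sum_{\alpha\in L}b_\alpha X^\alpha$, and $b_\alpha=0$ exactly when $X^\alpha$ is centered on $\F$.
\end{proposition}

\begin{proof}
The sum of $X^\gamma$ over $\D$ is a product of $m$ geometric sums, so it vanishes for $\gamma\neq0$ (Appendix, Item 1). The $\#\D$ terms are thus orthonormal for the product $E_\D(f\overline g)$, and they form a basis of the responses. The coefficients of $F$ are
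\[
b_\alpha=E_\D\big(F\,\overline{X^\alpha}\big)=\frac{\#\F}{\#\D}\;\overline{E_\F(X^\alpha)}\ . \qedhere
\]
\end{proof}

For any fraction, let $\C$ be the set of the exponents $\alpha$ such that $X^\alpha$ is constant on $\F$, and let $c(\alpha)\in\Omega_n$ be the constant. Since $X^0=1$, and products and inverses of constant terms are constant, $\C$ is a subgroup of $L$ and $c$ is a homomorphism.

\section{Regular fractions}\label{sec:reg}

Several notions of regularity are in use, see \citet{GB}. We adopt the one of \citet[Definition 3]{PR}. It refers to the coding above and, as in that paper, does not cover regularity defined through $\mathrm{GF}(p^s)$.

\begin{definition}\label{de:reg}
A fraction is \emph{regular} if, for some subgroup $\LL$ of $L$ and some homomorphism $e:\LL\to\Omega_n$, it is the set of the solutions in $\D$ of
\[
X^\alpha=e(\alpha),\qquad \alpha\in\LL\ .
\]
\end{definition}

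\begin{proposition}\label{pr:main}
For a non-empty fraction $\F$ without replicates, the following are equivalent.
\begin{enumerate}
\item[(1)] $\F$ is regular.
\item[(2)] For some subset $\LL\subseteq L$, of cardinality $l>0$, and some map $e:\LL\to\Omega_n$,
\begin{equation}
F=\frac1l\sum_{\alpha\in\LL}\overline{e(\alpha)}\,X^\alpha\qquad\text{on }\D\ . \tag{$*$}
\end{equation}
\item[(3)] Any two terms are orthogonal or totally confounded on $\F$.
\end{enumerate}
When they hold, the pair $(\LL,e)$ is necessarily $(\C,c)$, both in Definition \ref{de:reg} and in (2).
\end{proposition}

\begin{proof}
As $X^\alpha\overline{X^\beta}=X^{\alpha-\beta}$, statement (3) says that \emph{every term is centered or constant on $\F$}.

\medskip\noindent
(1) $\Rightarrow$ (2). Let $G$ be the right-hand side of $(*)$, for the pair that defines $\F$. On $\F$ every summand is $1$, so $G=1$. At a point $\zeta\notin\F$ some summand $u=\overline{e(\beta)}X^\beta(\zeta)$ differs from $1$. Multiplication by $u$ permutes the summands, by $\alpha\mapsto\alpha+\beta$. Hence $u\,G(\zeta)=G(\zeta)$, and $G(\zeta)=0$.

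\medskip\noindent
(2) $\Rightarrow$ (3). At a point of $\F$ the $l$ summands in $(*)$ have modulus $1$ and mean $1$, so they all equal $1$ (Appendix, Item 2). Thus $X^\alpha=e(\alpha)$ on $\F$ for $\alpha\in\LL$. The other terms are absent from $F$, so they are centered by Proposition \ref{pr:basis}.

\medskip\noindent
(3) $\Rightarrow$ (1). By Proposition \ref{pr:basis}, $F=\sum_{\alpha\in\C}b_\alpha X^\alpha$. So $F$ takes one and the same value at all the solutions of
\[
X^\alpha=c(\alpha),\qquad\alpha\in\C\ .
\]
The points of $\F$ are solutions, so this value is $1$. Hence every solution lies in $\F$, and the pair $(\C,c)$ defines $\F$.

\medskip
Finally, a centered term is not constant, so the second step shows that any pair satisfying $(*)$ is $(\C,c)$. By the first step, any pair defining $\F$ satisfies $(*)$.
\end{proof}

\subsection*{Remarks}
\begin{enumerate}
\item By the last assertion, the set and the map in (2) are automatically a subgroup and a homomorphism, and (1) and (2) are also equivalent for a prescribed pair $(\LL,e)$.
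\item Nothing is lost by excluding the empty set. Means over it are undefined. It cannot satisfy $(*)$, because the terms are linearly independent. It then fails (1) as well, since the first step does not use $\F\ne\emptyset$.
\end{enumerate}

The size of a regular fraction played no part in the proof. It now follows, together with a version of Proposition 6 of \citet{PR} and a folklore criterion, for which see \citet{GS}.

\begin{corollary}\label{co:cons}
Let $\F$ be a non-empty fraction without replicates.
\begin{enumerate}
\item[(1)] If $\F$ is regular, then $\#\F=\#\D/\#\C$.
\item[(2)] The pair $(\C,c)$ defines the smallest regular fraction containing $\F$.
\item[(3)] $\sum_\alpha|b_\alpha|\ge1$, with equality exactly when $\F$ is regular.
\end{enumerate}
\end{corollary}

\begin{proof}
(1) Take the mean over $\D$ of $(*)$, with $(\LL,e)=(\C,c)$.

(2) The pair defines a regular fraction containing $\F$. The defining equations of any other such fraction hold on $\F$, so they are among those of $(\C,c)$.

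(3) For $\zeta\in\F$ we have $\sum_\alpha b_\alpha X^\alpha(\zeta)=1$, which gives the inequality. Equality forces $b_\alpha X^\alpha(\zeta)=|b_\alpha|$ for all $\alpha$ and all $\zeta\in\F$ (Appendix, Item 2). Every term is then centered or constant, so $\F$ is regular. The converse is read from $(*)$.
\end{proof}

The same substitution applies when points are repeated and means are taken with multiplicities.

\begin{corollary}
In a non-empty fraction with replicates, any two terms are orthogonal or totally confounded if and only if it is a regular fraction with all its points repeated equally often.
\end{corollary}

\begin{proof}
Let $R(\zeta)$ be the multiplicity of $\zeta$. Proposition \ref{pr:basis} holds for $R$, with the same proof. If every term is centered or constant, the step (3) $\Rightarrow$ (1) shows that $R$ is constant on the solutions of $X^\alpha=c(\alpha)$, $\alpha\in\C$. These solutions include all the points where $R>0$, so $R$ is a positive multiple of the indicator function of a regular fraction. Conversely, equal replication does not change any mean.
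\end{proof}

\section{Examples}\label{sec:ex}

\textbf{A regular fraction of a $2\times4$ design.}
Let $\F=\{(1,\pm\mathrm i),(-1,\pm1)\}$. Besides $X^0$, the only constant term is $X_1X_2^2$, with value $-1$. The other six terms are centered. Hence $\F$ is defined by $X_1X_2^2=-1$, and $F=\frac12(1-X_1X_2^2)$.

\medskip\noindent
\textbf{A non-regular fraction of the same design.}
Let $\F=\{(1,1),(-1,\mathrm i)\}$. The term $X_2$ has mean $(1+\mathrm i)/2$, so it is neither centered nor constant, and $\F$ is not regular. Here $\C=\{(0,0),(1,2)\}$ and $c=1$. By Corollary \ref{co:cons}, the smallest regular fraction containing $\F$ consists of the four solutions of $X_1X_2^2=1$.

\section{Appendix: two facts about complex numbers}

\begin{enumerate}
\item If $0<k<s$, then $\sum_{\omega\in\Omega_s}\omega^k=0$. Indeed, the sum is $(q^s-1)/(q-1)$, where $q=\exp(2\pi\mathrm i k/s)\ne1$.
\item If a finite family satisfies $\sum_k z_k=\sum_k|z_k|$, then $z_k=|z_k|$ for every $k$. Indeed, the non-negative numbers $|z_k|-\operatorname{Re}z_k$ add up to zero.
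\end{enumerate}

\end{document}
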